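\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sE}{\mathsf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\OPT}{OPT}

\title{Rounding the John Ellipsoid:\\ A Sharp Threshold for Quantum Query Speedups in Optimal Design}
\author{Claude}
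\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ellipsoid that John introduced in 1948 is given, for a symmetric polytope with constraint matrix $A\in\R^{n\times d}$, by a fractional D-optimal design on the rows of $A$. An exact design must choose $k\ge d$ actual rows. By [Nikolov STOC 2015] and [Singh, Xie MOR 2020], rounding the John weights achieves a fraction $\tau=e^{-1}(\frac{\alpha}{\alpha-1})^{\alpha-1}$ of the optimum, where $\alpha=k/d$. By [Li, Song, Yu 2024], the weights can be approximated with $\wt O(\sqrt{nd})$ quantum row queries. In this work, we prove that the quantum speedup ends exactly at $\tau$. Fix a small $\epsilon>0$, and let $C\log n\le d\le n/2$ for a constant $C=C(\epsilon)$. Finding a design with ratio $\tau-\epsilon$ takes $\wt\Theta(\sqrt{nd})$ queries, while ratio $\tau+\epsilon$ takes $\Omega(n)$ queries. The lower bound is unconditional, and it fails for $d=o(\log n)$. We also find the thresholds between $\wt O(d^2\sqrt n)$ and $\Omega(n)$ queries for A- and E-optimal design. The main tool is a linear quantum lower bound for detecting a planted tuple of logarithmic size, whose members need not even be pairwise independent.
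\end{abstract}

\section{Introduction}

John's theorem~\cite{Joh48} assigns a largest inscribed ellipsoid to the polytope $\{x:-\mathbf 1_n\le Ax\le\mathbf 1_n\}$. Write $a_i^\top$ for the rows of $A$ and $H(p):=\sum_ip_ia_ia_i^\top$. The ellipsoid is $\{x:x^\top H(p)x\le1/d\}$, where the probability vector $p$ maximizes $\det H(p)$. Statisticians call $p$ a fractional D-optimal design~\cite{Tod16}.

Many applications need a choice of rows. An experimenter who can afford $k$ measurements must solve the \emph{exact} D-optimal design problem
\begin{align*}
\max_{|S|=k}\ (\det H_S)^{1/d},\qquad H_S:=\sum_{i\in S}a_ia_i^\top,
\end{align*}
where $S$ ranges over multisets. The case $k=d$ is the maximum subdeterminant problem, which is essentially the problem of finding the largest simplex in a point set. The \emph{efficiency} of $S$ is its value divided by the optimum. Nikolov~\cite{Nik15} and Singh and Xie~\cite{SX20} showed that rounding $p$ gives efficiency at least
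\begin{align*}
\tau_\sD(\alpha):=\frac1e\Big(\frac{\alpha}{\alpha-1}\Big)^{\alpha-1},\qquad\alpha:=k/d .
\end{align*}
For example, $\tau_\sD(1)=1/e$ and $\tau_\sD(2)=2/e$.

A classical algorithm has to read $\Omega(n)$ rows to reach any positive efficiency. Li, Song and Yu~\cite{LSY24}, building on Apers and Gribling~\cite{AG23}, approximate the John ellipsoid with $\wt O(\epsilon^{-2}\sqrt{nd})$ quantum row queries, and they suggest extending the speedup to other geometric problems. Rounding carries it over to exact designs of efficiency $\tau_\sD-\epsilon$. One might hope for much more, because computation between queries is free and NP-hardness is therefore no obstacle. We ask:
\begin{center}
\textit{Can a quantum algorithm with $o(n)$ queries beat the rounded John ellipsoid?}
\end{center}
We show that it cannot, by any fixed margin, once $d$ exceeds a constant multiple of $\log n$. The query complexity jumps directly from $\wt\Theta(\sqrt{nd})$ to $\Theta(n)$.

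\subsection{Our Results}

\begin{theorem}[Main result, summary of Lemma~\ref{lem:search} and Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:intro}
For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $C\log n\le d\le n/2$, let $k\ge d$, and put $\alpha=k/d$. Consider bounded-error quantum algorithms for exact D-optimal design on $n\times d$ matrices of rank $d$.
\begin{itemize}
\item Efficiency $\tau_\sD(\alpha)-\epsilon$ is achievable with $\wt O(\epsilon^{-2}\sqrt{nd})$ row queries.
\item Any positive efficiency requires $\Omega(\sqrt{nd})$ row queries.
\item Efficiency $\tau_\sD(\alpha)+\epsilon$ requires at least $n/C$ row queries.
\end{itemize}
\end{theorem}

The first two items follow from known techniques. The third is our contribution. To our knowledge, no lower bound beyond the second item was known for any constant efficiency below $1$. The other two classical criteria behave in the same way.

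\begin{theorem}[A- and E-optimal design, summary of Theorems~\ref{thm:lower} and~\ref{thm:AE}]
Let $\tau_\sA(\alpha):=1-1/\alpha$ and $\tau_\sE(\alpha):=(1-1/\sqrt\alpha)^2$. Under the assumptions of Theorem~\ref{thm:intro}, the following holds for exact A- and E-optimal design, with $\tau=\tau_\sA$ and $\tau=\tau_\sE$ respectively.
\begin{itemize}
\item Efficiency $\tau(\alpha)-\epsilon$ is achievable with $\wt O(\epsilon^{-3}d^2\sqrt n)$ row queries.
\item Efficiency $\tau(\alpha)+\epsilon$ requires at least $n/C$ row queries.
\end{itemize}
\end{theorem}

For the largest simplex problem, the threshold is the volume ratio $e^{d/2}$ (Corollary~\ref{cor:simplex}, for $C\log n\le d\le n/C$). The assumption $d\ge C\log n$ in Theorem~\ref{thm:intro} is necessary up to the value of $C$ (Proposition~\ref{prop:low}).

The hard instance is a direct sum of blocks of logarithmic dimension. Each block hides a nearly tight frame among Gaussian rows. Designs made of Gaussian rows cannot beat the Marchenko--Pastur law, and that law gives exactly the three thresholds. The difficulty is to show that the frame is hard to detect. Near-orthogonality is already visible in pairs, and the density of $j$ planted rows relative to independent rows can be $e^{\Theta(j^2)}$. A direct comparison with the independent case loses this factor and does not give a linear bound. We avoid the loss by combining symmetrization with a Brascamp--Lieb inequality on the rotation group.

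\paragraph{Roadmap.} Section~\ref{sec:rel} discusses earlier work, Section~\ref{sec:pre} collects tools, and Section~\ref{sec:form} defines the problems. Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:plant} proves a general lower bound for planted tuples, and Section~\ref{sec:lower} applies it to designs. Section~\ref{sec:gen} contains the remaining results, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:rel}

\subsection{John Ellipsoid Computation}
The fixed point iteration of~\cite{CCLY19} underlies the faster classical algorithms of~\cite{SYYZ22,WY25} and the quantum algorithm of~\cite{LSY24}. High accuracy is studied in~\cite{LYJ26}. All of these solve the fractional problem.

\subsection{Exact Designs and Determinant Maximization}
The D- and A-guarantees are due to~\cite{Nik15,SX20} and~\cite{NST22}. Lau, Wang and Zhou~\cite{LWZ24} proved the E-guarantee and gave a common proof of all three. The maximum subdeterminant is NP-hard to approximate within $c^d$ for some $c>1$~\cite{DEFM15}, and Nikolov~\cite{Nik15} conjectured that his ratio is optimal for polynomial time. Our theorem is an unconditional counterpart of that conjecture for quantum queries. It does not address NP-hardness.

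\subsection{Quantum Query Lower Bounds}
The positive adversary method cannot prove linear bounds for problems with short certificates~\cite{SS06}. The results closest to our Theorem~\ref{thm:plant} are the $k$-sum bound of Belovs and \v Spalek~\cite{BS13} and its extension in~\cite{BR14}. They use orthogonal arrays, in which all proper subtuples are exactly uniform. Our tuples are far from having that property. Our truncation of the quantum state is in the spirit of Zhandry's recording technique~\cite{Zha19} and the hybrid argument~\cite{BBBV97}. The low-order terms are handled by a standard likelihood ratio calculation~\cite{KWB19}, and the direct sum step uses~\cite{BY23}. In other oracle models, recent work gives quantum lower bounds for determinants~\cite{Chi26} and for approximate submodular maximization~\cite{JSY26}.

\section{Preliminary}\label{sec:pre}

\subsection{Notations}
The input $A\in\R^{n\times d}$ has rank $d$. Logarithms are natural, and $\wt O$ hides powers of $\log(n/\epsilon)$. ``With high probability'' means with probability $1-1/\poly(n)$. For a law $\mu$, we write $\|f\|_\mu:=(\E_\mu f^2)^{1/2}$. The length of a standard Gaussian vector in $\R^K$ has law $\chi_K$.

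\subsection{Basic Tools}

\begin{fact}[Gaussian concentration]\label{fact:gauss}
If $F$ is an $\ell$-Lipschitz function of independent standard Gaussians, then $\mathrm{Var}F\le\ell^2$ and $\Pr[F\ge\E F+s]\le e^{-s^2/(2\ell^2)}$. A standard Gaussian $b\times K$ matrix has expected operator norm at most $\sqrt b+\sqrt K$. Also, $\Pr[\chi_b^2>2b]\le e^{-b/7}$.
\end{fact}

\begin{fact}[Marchenko--Pastur law, see~\cite{BS10}]\label{fact:mp}
Let $a>1$, and let $g_1,\dots,g_{\lfloor ab\rfloor}\sim N(0,I_b/b)$ be independent. As $b\to\infty$, the expected eigenvalue distribution of $\sum_ig_ig_i^\top$ converges weakly to a law $\pi_a$ with support $[(\sqrt a-1)^2,(\sqrt a+1)^2]$. Moreover,
\begin{align*}
\int\log x\,\mathrm d\pi_a=a\log a-(a-1)\log(a-1)-1,\qquad\int x^{-1}\,\mathrm d\pi_a=\frac1{a-1}.
\end{align*}
\end{fact}

The next inequality extends one of Carlen, Lieb and Loss~\cite{CLL04}. We recall its heat flow proof.

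\begin{lemma}[Brascamp--Lieb inequality on $SO(K)$, \cite{BCLM11}]\label{lem:bl}
Let $K\ge3$, and let $U_1,\dots,U_K$ be the columns of a Haar random matrix in $SO(K)$. All bounded measurable $f_s\ge0$ satisfy $\E\prod_sf_s(U_s)\le\prod_s(\E f_s(U_s)^2)^{1/2}$.
\end{lemma}
\begin{proof}
By approximation, assume that the $f_s$ are smooth and positive. Let $L_{pq}$ be the vector field that rotates columns $p$ and $q$ into each other, and let $\Delta=\sum_{p<q}L_{pq}^2$. Since $\Delta$ is bi-invariant, $h_s:=\log(e^{\theta\Delta}f_s^2)$ depends only on column $s$. It satisfies $\partial_\theta h_s=\Delta h_s+\sum_{p<q}(L_{pq}h_s)^2$. Put $h=\frac12\sum_sh_s$. Integration by parts gives
\begin{align*}
\partial_\theta\E e^h=\tfrac14\,\E\Big[e^h\sum_{p<q}(L_{pq}h_p-L_{pq}h_q)^2\Big]\ge0 .
\end{align*}
The two sides of the claim are the values of $\E e^h$ at $\theta=0$ and as $\theta\to\infty$.
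\end{proof}

\subsection{Tools from Quantum Computing}
A row query maps $|i\rangle|z\rangle$ to $|i\rangle|z\oplus a_i\rangle$, and it may be controlled. The lower bounds use only the following description. For an input $x=(x_u)$, the oracle is $O(x)=\Pi_0+\sum_uO_u(x_u)$. Here $\Pi_0$ and the $\Pi_u$ are orthogonal projections that sum to the identity, and $O_u(x_u)$ is unitary on the range of $\Pi_u$ and zero on its complement. A $T$-query algorithm starts from a fixed unit vector $\psi_0$, computes $\psi_{\ell+1}(x)=V_{\ell+1}O(x)\psi_\ell(x)$ with fixed unitaries $V_\ell$, and measures $\psi_T(x)$. Bounded error means success probability at least $2/3$ on every valid input.

\begin{lemma}[Maximum finding, \cite{DH96}]\label{lem:max}
A row that maximizes a given function of one row can be found with high probability using $\wt O(\sqrt n)$ queries.
\end{lemma}

\begin{lemma}[Spectral approximation by row sampling, Theorem~3.1 of~\cite{AG23}]\label{lem:spec}
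Given row access to $Y\in\R^{n\times d}$ and $\eta\in(0,1)$, a quantum algorithm selects and rescales $\wt O(d/\eta^2)$ rows of $Y$, forming a matrix $\wt Y$.
\begin{itemize}
\item With high probability, $(1-\eta)\wt Y^\top\wt Y\preceq Y^\top Y\preceq(1+\eta)\wt Y^\top\wt Y$.
\item It uses $\wt O(\sqrt{nd}/\eta)$ queries and $\wt O(\sqrt n)\poly(d/\eta)$ time.
\end{itemize}
\end{lemma}

The next lemma charges an algorithm only for the amplitude that it actually sends to the oracle. We include the short argument of~\cite{BY23,BJY24}.

\begin{lemma}[Query weight, \cite{BY23}]\label{lem:lv}
Given a $T$-query algorithm, let $\Pi=I-\Pi_0$ and $w(x)=\sum_{\ell<T}\|\Pi\psi_\ell(x)\|^2$. For every integer $R\ge1$ there is an $R$-query algorithm whose output law, on every input $x$, is within total variation distance $2\sqrt{w(x)/R}$ of the original one.
\end{lemma}
\begin{proof}
Add to the workspace, as a direct summand, $T$ copies of the range of $\Pi$. Let $\kappa=\bigoplus_{\ell<T}\Pi\psi_\ell$, so $\|\kappa\|^2=w(x)$. Define a unitary $G$ as follows. First apply one query to the added summand. Then, for $\ell=0,\dots,T-1$, swap the $\Pi$-part of the workspace with copy $\ell$ and apply $V_{\ell+1}$ to the workspace. We have $G(\psi_0\oplus\kappa)=\psi_T\oplus\kappa$.

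Now take the direct sum of $R$ workspaces, each holding $\psi_0/\sqrt R$, and one shared added summand. Apply $G$ to each workspace in turn. If the shared summand started at $\kappa/\sqrt R$, it would end there, and each workspace would end at $\psi_T/\sqrt R$. We start it at $0$ instead. The final state is then within $2\|\kappa\|/\sqrt R$ of $(\psi_T/\sqrt R)^{\oplus R}\oplus0$.
\end{proof}

\section{Problem Formulation}\label{sec:form}

\subsection{Design Criteria}

\begin{definition}[Criteria and efficiency]
For a positive definite $d\times d$ matrix $H$, let
\begin{align*}
\Phi_\sD(H):=(\det H)^{1/d},\qquad\Phi_\sA(H):=d/\tr(H^{-1}),\qquad\Phi_\sE(H):=\lambda_{\min}(H).
\end{align*}
All three are $0$ on singular positive semidefinite matrices. A design is a multiset $S$ of $k$ row indices. For a criterion $\Phi$, let $\OPT:=\max_S\Phi(H_S)$. The efficiency of $S$ is $\Phi(H_S)/\OPT$.
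\end{definition}

Each criterion is concave, nondecreasing and homogeneous of degree one. It satisfies $\Phi(I)=1$ and $\Phi(H)\le\tr H/d$. For a direct sum with blocks of dimensions $d_\beta$, the power mean inequality gives
\begin{align}\label{eq:gm}
\Phi\Big(\bigoplus_\beta H_\beta\Big)\le\prod_\beta\Phi(H_\beta)^{d_\beta/d}.
\end{align}

We write $\tau$ for the threshold that belongs to $\Phi$, and $v(a):=a\tau(a)$. Thus $v(a)$ equals $a^a/(e(a-1)^{a-1})$, $a-1$ or $(\sqrt a-1)^2$. By Fact~\ref{fact:mp}, these are the geometric mean, the harmonic mean and the lower edge of $\pi_a$. In each case $v$ is continuous and strictly increasing on $[1,\infty)$, $\log v$ is concave on $(1,\infty)$, and $\tau(a)\to1$ as $a\to\infty$.

\subsection{Rounding and the Search Bound}

\begin{lemma}[Rounding, \cite{Nik15,SX20,NST22} and Section~3 of~\cite{LWZ24}]\label{lem:round}
Let $p$ be a probability vector with $H(p)\succ0$, and let $k\ge d$. For each criterion, some design $S$ in the support of $p$ satisfies $\Phi(H_S)\ge\tau(k/d)\cdot k\,\Phi(H(p))$. For $\Phi_\sD$, it can be found deterministically in time polynomial in $k$ and the size of the support.
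\end{lemma}

The factors proved in these papers are $(k!/((k-d)!\,k^d))^{1/d}$, $(k-d+1)/k$ and $(1-\sqrt{(d-1)/k})^2$. Each is at least $\tau(k/d)$. For the first one, use $\frac1d\sum_{j=0}^{d-1}\log\frac{k-j}d\ge\int_{\alpha-1}^\alpha\log x\,\mathrm dx$.

\begin{lemma}[Search bound, folklore]\label{lem:search}
If $d\le n/2$, then any positive efficiency requires $\Omega(\sqrt{nd})$ queries, provided that $k\le c_0\sqrt{nd}$ or that the output lists only nonzero rows. In general it requires $\Omega(\sqrt{nd})-k$ queries.
\end{lemma}
\begin{proof}
Take $d$ groups of $q=\lfloor n/d\rfloor\ge2$ rows. Group $j$ contains $e_j$ at an unknown position, and all other rows are zero. A nonsingular design contains all $d$ positions, and they can be identified with at most $k$ further queries, or with none if it lists only nonzero rows. Relate two inputs if they differ in one of these positions. Each input has $d(q-1)$ neighbors. For a related pair and a row on which they differ, the numbers of neighbors that differ in that row are $q-1$ and $1$. The adversary bound~\cite{Amb02} for finding the positions is therefore $\Omega(d\sqrt{q-1})$.
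\end{proof}

\paragraph{Output convention.} Throughout the paper, including Theorem~\ref{thm:intro}, a design may use only nonzero rows, so the first conclusion of Lemma~\ref{lem:search} applies. Without this convention, an algorithm with $k\ge n$ could list every row blindly. The convention matters only for large $k$. Without it, the second item of Theorem~\ref{thm:intro} holds for $k\le c_0\sqrt{nd}$, and the proof of the linear lower bound applies unchanged for $k\le n/C$.

\section{Main Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} runs the iteration of~\cite{CCLY19} with quantum spectral approximation, as in~\cite{LSY24}. Rounding needs explicit sparse weights. We therefore average the sampled weights, and we append a constant coordinate to control their sum. We count arithmetic operations at unit cost.

\begin{algorithm}[ht]
\caption{Quantum algorithm for exact D-optimal design}\label{alg:main}
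\begin{algorithmic}[1]
\Procedure{ApproxDesign}{$A,k,\epsilon$}
\State $\eta\gets\epsilon/4$, $N\gets\lceil\eta^{-1}\log n\rceil$, $w_i^{(1)}\gets1/n$ \Comment{The $w^{(\ell)}$ are implicit}
\For{$\ell=1\to N$}
\State Apply Lemma~\ref{lem:spec} to the rows $(w_i^{(\ell)})^{1/2}(a_i^\top,1)$
\State Write the returned rows as $(u_i^{(\ell)})^{1/2}(a_i^\top,1)$ \Comment{$u^{(\ell)}$ is sparse}
\State $w_i^{(\ell+1)}\gets w_i^{(\ell)}\cdot a_i^\top H(u^{(\ell)})^{-1}a_i/((1+\eta)d)$
\EndFor
\State $\bar u\gets\frac1N\sum_\ell u^{(\ell)}$, with the weights of zero rows set to $0$; \ $p\gets\bar u/\|\bar u\|_1$
\State \Return the rounding of $p$ \Comment{Lemma~\ref{lem:round}}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Sparse John weights]\label{lem:john}
With high probability, $a_i^\top H(p)^{-1}a_i\le e^\epsilon d$ for all $i\in[n]$.
\end{lemma}
\begin{proof}
Nonzero rows keep positive weights $w_i^{(\ell)}$, so all the inverses exist. Lemma~\ref{lem:spec} gives $H(w^{(\ell)})\preceq(1+\eta)H(u^{(\ell)})$, and hence $\|w^{(\ell+1)}\|_1\le1$. Its last coordinate gives $\|u^{(\ell)}\|_1\le1/(1-\eta)$. For $a\ne0$, the function $H\mapsto a^\top H^{-1}a=1/\min\{x^\top Hx:a^\top x=1\}$ is log-convex. Therefore
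\begin{align*}
a_i^\top H(\bar u)^{-1}a_i\le\prod_{\ell=1}^N\big(a_i^\top H(u^{(\ell)})^{-1}a_i\big)^{1/N}=(1+\eta)d\,\big(nw_i^{(N+1)}\big)^{1/N}\le e^{2\eta}d,
\end{align*}
where the first step is log-convexity, the second step telescopes, and the last step uses the choice of $N$. Normalizing $\bar u$ costs a factor of at most $1/(1-\eta)\le e^{2\eta}$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
For all $k\ge d$ and $\epsilon\in(0,1)$, Algorithm~\ref{alg:main} has the following guarantees.
\begin{itemize}
\item With high probability, its D-efficiency is at least $e^{-\epsilon}\tau_\sD(k/d)\ge\tau_\sD(k/d)-\epsilon$.
\item It uses $\wt O(\epsilon^{-2}\sqrt{nd})$ queries and $\wt O(\sqrt n)\poly(k/\epsilon)$ time.
\end{itemize}
\end{theorem}
\begin{proof}
By the AM--GM inequality and Lemma~\ref{lem:john}, every design $S$ satisfies $\det(H(p)^{-1}H_S)^{1/d}\le\frac1d\tr(H(p)^{-1}H_S)\le e^\epsilon k$. So $\OPT\le e^\epsilon k\,\Phi_\sD(H(p))$, and Lemma~\ref{lem:round} gives the first item. The weight $w_i^{(\ell)}$ is a function of $a_i$ and the stored matrices. A query to a reweighted row thus costs two queries to $A$ and $O(Nd^2)$ operations. The second item follows from Lemma~\ref{lem:spec}.
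\end{proof}

\section{Lower Bound for Planted Tuples}\label{sec:plant}

This section uses no geometry. Let $\mu$ be a law with full support on a finite set $\Omega$, and let $y=(y_1,\dots,y_K)$ be a random tuple in $\Omega^K$. For $J\subseteq[K]$, let $\rho_J$ be the density of $y_J$ with respect to $\mu^J$.

\begin{definition}[Null and planted inputs]\label{def:plant}
An input has one symbol of $\Omega$ at each position of $[K]\times[m]$. The set $\{s\}\times[m]$ is called slot $s$. The null input $x$ has independent symbols of law $\mu$. Independently of $x$ and $y$, choose a uniform position $u_s$ in each slot, and put $M=(u_1,\dots,u_K)$. For $I\subseteq[K]$, the $I$-planted input $z$ is obtained from $x$ by writing $y_s$ at $u_s$ for all $s\in I$. We write $\E_I$ for the expectation over $(M,z)$. The planted input is the $[K]$-planted one.
\end{definition}

\begin{theorem}[Planted tuples]\label{thm:plant}
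For every $\Lambda\ge1$ there is $c>0$ with the following property. Suppose that the following conditions hold for an integer $t$.
\begin{itemize}
\item[(C1)] $t\ge\Lambda^{-1}\log m$, $K\le\Lambda\log m$, and $\log|\Omega|\le\log^2m$.
\item[(C2)] $\Pr[y_s=a\mid y_J]\le m^{1/8}\mu(a)$ for all $a\in\Omega$, all $|J|<2t$ and all $s\notin J$.
\item[(C3)] $\E\prod_{s\in J}f_s(y_s)\le\prod_{s\in J}\sqrt2\,\|f_s\|_\mu$ for all $J\subseteq[K]$ and all $f_s\ge0$.
\end{itemize}
Then every algorithm with $T\le cKm$ queries accepts the null and planted inputs with probabilities that differ by $o(1)$ as $m\to\infty$. The $o(1)$ term depends only on $\Lambda$ and $m$.
\end{theorem}

For the rest of the section, assume (C1)--(C3) and let $m$ be large in terms of $\Lambda$. By (C2) and the chain rule,
\begin{align}\label{eq:dens}
\rho_J\le m^{|J|/8}\qquad\text{for }|J|\le2t.
\end{align}
We will show that the acceptance probability has almost no interactions among more than $2t$ planted symbols, and that interactions of lower order are statistically invisible.

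\subsection{A Sampled Correlation Inequality}

Condition (C3) survives when $\mu$ is replaced by a sample, even one much smaller than $\Omega$.

\begin{lemma}[Sampled inequality]\label{lem:sample}
Let $|J|\le2t$. For $s\in J$, let $\wh\mu_s$ be the empirical law of $2m$ independent samples from $\mu$. With probability at least $1-e^{-\sqrt m}$, all functions $f_s\ge0$ satisfy
\begin{align*}
\sum_{\omega\in\Omega^J}\rho_J(\omega)\prod_{s\in J}f_s(\omega_s)\wh\mu_s(\omega_s)\le\prod_{s\in J}2\|f_s\|_{\wh\mu_s}.
\end{align*}
\end{lemma}
\begin{proof}
For $s\in J$ and $\omega$ in the support of $y_{J\setminus s}$, let $h_{s,\omega}(a):=\Pr[y_s=a\mid y_{J\setminus s}=\omega]/\mu(a)$. This function has $\mu$-mean $1$ and takes values in $[0,m^{1/8}]$. By Hoeffding's inequality, each inequality
\begin{align}\label{eq:pair}
\E_{\wh\mu_s}[h_{s,\omega}h_{s,\omega'}]\le\E_\mu[h_{s,\omega}h_{s,\omega'}]+1
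\end{align}
fails with probability at most $e^{-4\sqrt m}$. There are at most $K|\Omega|^{2K}=e^{O(\log^3m)}$ of them. So they all hold with the stated probability, and we assume that they do. For $G=\sum_\omega\lambda_\omega h_{s,\omega}$ with $\lambda_\omega\ge0$, Eq.~\eqref{eq:pair} gives
\begin{align*}
\|G\|_{\wh\mu_s}^2\le\|G\|_\mu^2+(\E_\mu G)^2\le2\|G\|_\mu^2 .
\end{align*}

The sum in the statement is a multilinear form in the nonnegative measures $f_s\wh\mu_s$. Fix arbitrary nonnegative measures in all coordinates other than $s$. The form then equals $\E_{\wh\mu_s}[f_sG]$ for some $G$ as above. If $G=0$, the form vanishes. Otherwise put $g_s=G/\|G\|_\mu$. The Cauchy--Schwarz inequality gives
\begin{align*}
\E_{\wh\mu_s}[f_sG]\le\sqrt2\,\|f_s\|_{\wh\mu_s}\|G\|_\mu=\sqrt2\,\|f_s\|_{\wh\mu_s}\,\E_\mu[g_sG].
\end{align*}
Thus we may replace $f_s\wh\mu_s$ by $g_s\mu$, where $g_s\ge0$ and $\|g_s\|_\mu=1$, at the cost of a factor $\sqrt2\|f_s\|_{\wh\mu_s}$. Do this for each $s$ in turn. The form becomes $\E\prod_{s\in J}g_s(y_s)$, which is at most $2^{|J|/2}$ by (C3).
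\end{proof}

\subsection{Components of Bounded Functions}

Let $f$ map inputs to a Hilbert space. We say that $f$ has \emph{degree} at most $T$ if it is a sum of functions that each depend on at most $T$ positions. Let $\cE_uf$ be the $\mu$-average of $f$ over the symbol at position $u$, and let $\cD_uf:=f-\cE_uf$. These operators commute and do not increase the degree. For given $M$, define
\begin{align*}
P_J:=\prod_{s\in J}\cD_{u_s}\prod_{s\notin J}\cE_{u_s},\qquad Q:=\sum_{|J|\le t}P_J .
\end{align*}
The function $P_Jf$ does not depend on the symbols at the positions $u_s$ with $s\notin J$.

\begin{lemma}[Component bound]\label{lem:comp}
Let $f$ be a fixed function of degree at most $T$ with $\|f(x)\|\le1$ for all $x$. For all $I\subseteq[K]$ and all $J$ of size $j$ with $1\le j\le2t$,
\begin{align*}
\E_I\|(P_Jf)(z)\|^2\le\Big(\frac{64T}{jm}\Big)^{j/2}+e^{-\sqrt m/2}.
\end{align*}
\end{lemma}
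\begin{proof}
Let $W$ range over the $m^j$ sets that consist of one position from each slot of $J$. Write $\cD_W=\prod_{u\in W}\cD_u$. Let $\rho(x_W)$ be $\rho_{I\cap J}$ evaluated on the symbols of $x$ at the corresponding positions of $W$. Planting outside $J$ does not affect $P_Jf$. Applying Jensen's inequality to the averages in $P_J$ gives
\begin{align}\label{eq:jensen}
\E_I\|(P_Jf)(z)\|^2\le m^{-j}\sum_W\E_x\big[\rho(x_W)\,\|\cD_Wf(x)\|^2\big],
\end{align}
where $x$ is a null input.

Take independent null inputs $x^+$ and $x^-$, and an independent uniform sign $\sigma_u$ for every position. Let $x^\sigma$ have the symbol $x_u^{\sigma_u}$ at $u$. Then $x^\sigma$ and $x^{-\sigma}$ are again independent null inputs. For fixed $x^\pm$, we have a Fourier expansion
\begin{align*}
f(x^\sigma)=\sum_{|Z|\le T}\wh F(Z)\sigma^Z,\qquad\sum_Z\|\wh F(Z)\|^2\le1,
\end{align*}
where $\sigma^Z=\prod_{u\in Z}\sigma_u$. The second statement uses the pointwise bound on $f$.

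Consider the alternating sum of $f(x^\sigma)$ over all ways of flipping signs in $W$. It equals $2^j\sum_{Z\supseteq W}\wh F(Z)\sigma^Z$, and its conditional expectation given $x^\sigma$ is $\cD_Wf(x^\sigma)$. For fixed $x^\pm$, its norm does not depend on $\sigma_W$, while $\rho(x^\sigma_W)$ depends only on $\sigma_W$. Put $\bar\rho_W:=\E_\sigma\rho(x_W^\sigma)$. By Jensen's inequality and Parseval's identity, the right side of Eq.~\eqref{eq:jensen} is at most
\begin{align}\label{eq:sym}
4^j\,\E_{x^\pm}\sum_Z\|\wh F(Z)\|^2\,m^{-j}\sum_{W\subseteq Z}\bar\rho_W\ \le\ 4^j\,\E_{x^\pm}\max_{|Z|\le T}\ m^{-j}\sum_{W\subseteq Z}\bar\rho_W .
\end{align}

Let $\wh\mu_s$ be the empirical law of the $2m$ symbols of $x^\pm$ in slot $s$, and let $Z_s$ be the part of $Z$ in that slot. Let $f_s(a)\in[0,1]$ be the fraction of the occurrences of $a$ in the slot that lie in $Z_s$, or $0$ if there are none. Then $\|f_s\|^2_{\wh\mu_s}\le|Z_s|/m$. On the event of Lemma~\ref{lem:sample} for the set $I\cap J$, every $Z$ with $|Z|\le T$ satisfies
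\begin{align*}
m^{-j}\sum_{W\subseteq Z}\bar\rho_W\le\prod_{s\in J\setminus I}\frac{|Z_s|}m\prod_{s\in J\cap I}2\sqrt{\frac{|Z_s|}m}\le\prod_{s\in J}\sqrt{\frac{4|Z_s|}m}\le\Big(\frac{4T}{jm}\Big)^{j/2},
\end{align*}
where the first step is Lemma~\ref{lem:sample}, the second step uses $|Z_s|\le m$, and the last step is the AM--GM inequality. By Eq.~\eqref{eq:dens} and $j\le K$, the complementary event contributes at most $4^jm^{j/8}e^{-\sqrt m}\le e^{-\sqrt m/2}$ to Eq.~\eqref{eq:sym}.
\end{proof}

\subsection{Truncation Lemma}

\begin{lemma}[Truncation]\label{lem:trunc}
If $c=c(\Lambda)$ is small enough and $T\le cKm$, then every $I\subseteq[K]$ satisfies
\begin{align*}
\big(\E_I\|(Q\psi_T)(z)-\psi_T(z)\|^2\big)^{1/2}\le3^{-K}/m .
\end{align*}
\end{lemma}
\begin{proof}
Regard $O$ and $O_u$ as multiplication operators on functions of the input. Put $e_\ell=Q\psi_\ell-\psi_\ell$. Then $e_0=0$ and $e_{\ell+1}=V_{\ell+1}(Oe_\ell+[Q,O]\psi_\ell)$. So $\|e_T\|\le\sum_{\ell<T}\|[Q,O]\psi_\ell\|$ at every input.

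If $u$ is not in $M$, then $O_u$ commutes with $Q$. Let $u=u_s$. For $J\not\ni s$, the operator $P'_J:=P_J+P_{J\cup s}$ does not involve position $u$, so it commutes with $O_u$. Since
\begin{align*}
Q=\sum_{J\not\ni s,\,|J|<t}P'_J+\sum_{J\not\ni s,\,|J|=t}P'_J\cE_u,\qquad\text{we get}\qquad[Q,O_u]=\sum_{J\not\ni s,\,|J|=t}P'_J\,[\cE_u,O_u].
\end{align*}
For each of the $Km$ positions $u$, the function $f_{u,\ell}:=\frac12[\cE_u,O_u]\psi_\ell$ does not depend on $M$. It has degree at most $\ell+1\le T$ and norm at most $1$ everywhere. Enlarging the sum over $M$ to a sum over all positions gives
\begin{align*}
\|e_T(z)\|\le2\sum_{\ell<T}\ \sum_u\ \sum_{|J|\in\{t,t+1\}}\|(P_Jf_{u,\ell})(z)\| .
\end{align*}
By (C1), $64T/(tm)\le64c\Lambda^2$, which we may assume is less than $1$. Lemma~\ref{lem:comp} and the triangle inequality now give
\begin{align*}
3^K(\E_I\|e_T\|^2)^{1/2}\le2\cdot6^K(Km)^2\Big((64c\Lambda^2)^{t/4}+e^{-\sqrt m/4}\Big).
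\end{align*}
The prefactor is at most $m^{2\Lambda+3}$. Since $t\ge\Lambda^{-1}\log m$, a small enough constant $c$ makes the bracket at most $m^{-2\Lambda-4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plant}}

Let $\Pi_{\rm acc}$ be the accepting projection, and let $p(I):=\E_I\|\Pi_{\rm acc}\psi_T(z)\|^2$. Define $\wh p(J):=\sum_{I\subseteq J}(-1)^{|J\setminus I|}p(I)$. By M\"obius inversion,
\begin{align*}
p([K])-p(\emptyset)=\sum_{J\ne\emptyset}\wh p(J).
\end{align*}

\paragraph{Large sets.} Let $q(I):=\E_I\|\Pi_{\rm acc}(Q\psi_T)(z)\|^2$. Lemma~\ref{lem:trunc} gives $|p(I)-q(I)|\le3^{1-K}/m$. Expanding the square writes $q$ as a sum of terms indexed by pairs $J_1,J_2$ of size at most $t$. Each term depends on $I$ only through $I\cap(J_1\cup J_2)$. Hence $\wh q(J)=0$ for $|J|>2t$, and
\begin{align*}
\sum_{|J|>2t}|\wh p(J)|\le\sum_{J\subseteq[K]}2^{|J|}\cdot3^{1-K}/m=3/m .
\end{align*}

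\paragraph{Small sets.} Let $1\le j=|J|\le2t$, and put $\rho_J^\circ:=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\rho_I$. This is the orthogonal projection of $\rho_J$ onto the functions with mean zero in each coordinate. So $\E(\rho_J^\circ)^2\le\E\rho_J^2\le m^{j/8}$ under $\mu^J$, by Eq.~\eqref{eq:dens}. The density of the $I$-planted input is the average of $\rho_I$ over the choices of positions. With $W$ as in Lemma~\ref{lem:comp}, this gives
\begin{align*}
\wh p(J)=\E_x\Big[\|\Pi_{\rm acc}\psi_T(x)\|^2\cdot m^{-j}\sum_W\rho_J^\circ(x_W)\Big].
\end{align*}
The $m^j$ summands are orthogonal. By the Cauchy--Schwarz inequality, $|\wh p(J)|\le m^{-j/2}m^{j/16}$. The small sets therefore contribute at most $(1+m^{-7/16})^K-1=o(1)$. \qed

\section{Main Lower Bound}\label{sec:lower}

\subsection{Parameters and Blocks}

Fix one of the three criteria and $\epsilon\in(0,1)$. We may assume that $\tau(\alpha)+\epsilon\le1$, so $\alpha\le\alpha_0$ for some $\alpha_0=\alpha_0(\epsilon)$. The function
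\begin{align*}
\Gamma(\alpha,\theta,\gamma):=v\Big(\frac\alpha{1-\theta}+\gamma\Big)^{1-\theta}\Big(\frac{4\alpha^2}\theta\Big)^\theta
\end{align*}
extends continuously to $[1,\alpha_0]\times[0,\frac12]\times[0,1]$, with $\Gamma(\alpha,0,0)=v(\alpha)$. So we can fix $\gamma=\gamma(\epsilon)\in(0,\frac16]$ such that
\begin{align}\label{eq:gamma}
\Gamma(\alpha,\theta,\gamma)\le v(\alpha)+\epsilon/2\qquad\text{for all }\alpha\in[1,\alpha_0],\ \theta\in[0,3\gamma].
\end{align}
Set
\begin{align*}
L=\alpha_0/\gamma,\quad\delta=\epsilon/30,\quad m=\lfloor n/k\rfloor,\quad b=\lceil C_1\log m\rceil,\quad K=\lfloor\alpha b\rfloor,
\end{align*}
where $C_1=C_1(\epsilon)\ge8$ is chosen in Lemma~\ref{lem:null}. All $o(1)$ terms refer to $m\to\infty$ and are uniform in $\alpha$.

We discretize with a map $\rd$ on $\R^b$. It sends $g$ to $0$ if $\|g\|^2>2$. Otherwise it rounds each coordinate toward zero, to a multiple of $2^{-\lceil2\log_2b\rceil}$, which moves $g$ by at most $b^{-3/2}$. Let $\mu$ be the law of $\rd(g)$ for $g\sim N(0,I_b/b)$, and let $\Omega$ be its support. Then $\log|\Omega|=O(b\log b)$.

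\begin{definition}[Planted frame]
Let $U\in SO(K)$ be Haar random. For $s\in[K]$, let $\xi_s\sim\chi_K$ conditioned on $\xi_s^2\le2K$, and let $g_s\sim N(0,I_K)$. All of these are independent. Let $P:\R^K\to\R^b$ keep the first $b$ coordinates. Define
\begin{align*}
\wt y_s:=\sqrt{1-\delta^2}\,\xi_sU_s+\delta g_s,\qquad y_s:=\rd(P\wt y_s/\sqrt b).
\end{align*}
Null and planted \emph{blocks} are the $Km\times b$ matrices given by Definition~\ref{def:plant}.
\end{definition}

\subsection{Planted Blocks}

\begin{lemma}[Hiding]\label{lem:hide}
For large $m$, conditions (C1)--(C3) hold with $t=\lfloor\log m/(32\log(2/\delta))\rfloor$ and some $\Lambda=\Lambda(\epsilon)$.
\end{lemma}
\begin{proof}
Condition (C1) is immediate. Let $j=|J|<2t$ and $s\notin J$, and note that $j\le K/2-1$. Condition on $(U_r,\xi_r,g_r)_{r\in J}$. Then $U_s$ is uniform on the unit sphere of a subspace of dimension $K-j$. Let $\Sigma$ be the projection onto that subspace.

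The density of $\chi_K$ relative to $\chi_{K-j}$ at $\xi$ is $\xi^j/\E\chi_{K-j}^j$. Jensen's inequality and Fact~\ref{fact:gauss} give $\E\chi_{K-j}^j\ge(K-j-1)^{j/2}\ge(K/2)^{j/2}$. The event $\chi_K^2\le2K$ has probability at least $1/2$. Hence the conditional law of $\xi_sU_s$ is at most $2^{j+1}N(0,\Sigma)$, as an inequality between measures. The conditional law of $\wt y_s$ is then at most
\begin{align}\label{eq:cond}
2^{j+1}N\big(0,\Sigma+\delta^2(I-\Sigma)\big)\le2(2/\delta)^jN(0,I_K).
\end{align}
Applying a map and averaging over part of the conditioning both preserve such inequalities. Since $2(2/\delta)^{2t}\le2m^{1/16}\le m^{1/8}$, we obtain (C2).

The $y_s$ are independent given $U$. Apply Lemma~\ref{lem:bl} to the functions $\E[f_s(y_s)\mid U_s]$, and then apply Jensen's inequality. This gives $\E\prod_{s\in J}f_s(y_s)\le\prod_{s\in J}(\E f_s(y_s)^2)^{1/2}$. By Eq.~\eqref{eq:cond} with $j=0$, the law of $y_s$ is at most $2\mu$. This proves (C3).
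\end{proof}

Call a block \emph{good} if some set $S$ of $K$ of its rows has $H_S\succeq(1-11\delta)\alpha I_b$.

\begin{lemma}[Completeness]\label{lem:good}
A planted block is good with probability $1-o(1)$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:gauss} and Eq.~\eqref{eq:cond}, three things hold with probability $1-o(1)$: every $\xi_s$ is at least $(1-\delta)\sqrt K$, the matrix with columns $Pg_s$ has norm at most $3\sqrt K$, and every $\|P\wt y_s\|^2$ is at most $2b$. The matrix $PU$ has orthonormal rows. So the $b\times K$ matrix with columns $P\wt y_s/\sqrt b$ has smallest singular value at least $(1-5\delta)\sqrt{K/b}$. Rounding changes this by at most $\sqrt K\,b^{-3/2}=o(1)$, and $K/b=\alpha-o(1)$.
\end{proof}

\subsection{Null Blocks}

A \emph{witness} is a multiset $S$ of rows of one block with $b\le|S|\le Lb$ and $\Phi(H_S)\ge v(|S|/b+\gamma)$. Here $\Phi$ is evaluated in dimension $b$.

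\begin{lemma}[Soundness]\label{lem:null}
If $C_1$ is large enough, a null block contains a witness with probability $o(1)$.
\end{lemma}
\begin{proof}
Given a witness $S$, choose $a\in\{1+\gamma/2,1+\gamma,\dots\}$ with $|S|/b<a\le|S|/b+\gamma/2$. Then $|S|\le r:=\lfloor ab\rfloor$ and $\Phi(H_S)\ge v':=v(a+\gamma/2)>v(a)$. Only finitely many values $a\le L+1$ occur, so it suffices to treat one of them.

\emph{A test function.} For the D-, A- and E-criteria, let $\phi(x)$ be $\log(x+\eta)$, $-1/(x+\eta)$ and $\min\{x,v'\}$ respectively. If $\Phi(H)\ge v'$, then $\frac1b\tr\phi(H)$ is at least $\log v'$, $-1/v'$ and $v'$ respectively. By Fact~\ref{fact:mp}, we can fix $\eta,\kappa>0$ such that
\begin{align}\label{eq:test}
\Phi(H)\ge v'\quad\Longrightarrow\quad\tfrac1b\tr\phi(H)\ge\int\phi\,\mathrm d\pi_a+3\kappa .
\end{align}
The function $\phi$ is concave and nondecreasing, $\phi(x)=o(x)$ at infinity, and $x\mapsto\phi(x^2)$ is $\ell$-Lipschitz for a constant $\ell$. Singular values are $1$-Lipschitz from the Frobenius norm to $\ell_2$. So $Y\mapsto\tr\phi(YY^\top)$ is $\ell\sqrt b$-Lipschitz on matrices with $b$ rows.

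With probability $1-Kme^{-b/7}=1-o(1)$, all the unrounded rows have squared norm at most $2$. On this event, rounding changes $\tr\phi(H_S)$ by at most $\ell\sqrt{br}\,b^{-3/2}=o(1)$. We therefore work with the unrounded rows.

\emph{Large multiplicities.} Let $S'$ be $S$ with all rows of multiplicity greater than $q$ removed. The matrix $H_S-H_{S'}$ has some rank $j\le r/q$, and $\tr H_S\le2r$. If $j\ge1$, then
\begin{align*}
\tr\phi(H_S)-\tr\phi(H_{S'})\le j\big(\phi(2r/j)-\phi(0)\big)\le\frac rq\big(\phi(2q)-\phi(0)\big)\le\kappa b,
\end{align*}
where the first step uses eigenvalue interlacing and Jensen's inequality on the $j$ largest eigenvalues, the second step uses concavity, and the last step holds for a large constant $q$. If $j=0$, the difference is zero.

\emph{Small multiplicities.} For a fixed $S'$, the matrix $H_{S'}$ has the law of $\sum_{i=1}^r\lambda_ig_ig_i^\top$, where the $g_i\sim N(0,I_b/b)$ are independent, $0\le\lambda_i\le q$ and $\sum_i\lambda_i\le r$. The expectation of $\tr\phi$ of this matrix is concave, symmetric and nondecreasing in $\lambda$. So it is at most its value at $\lambda=\mathbf 1_r$. That value is $b(\int\phi\,\mathrm d\pi_a+o(1))$, by Fact~\ref{fact:mp}, $\phi(x)=o(x)$ and the bounded first moment.

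As a function of the underlying standard Gaussians, $\tr\phi(H_{S'})$ is $\ell\sqrt q$-Lipschitz. It exceeds its mean by $\kappa b$ with probability at most $\exp(-\kappa^2b^2/(2\ell^2q))$. There are at most $(Km+1)^r\le\exp(2(L+1)b^2/C_1)$ choices of $S'$. The constants $\kappa,\ell,q$ do not depend on $C_1$, so the union bound is $o(1)$ when $C_1$ is large.

Thus, with probability $1-o(1)$, all $S$ with $|S|\le r$ satisfy $\frac1b\tr\phi(H_S)\le\int\phi\,\mathrm d\pi_a+2\kappa+o(1)$. By Eq.~\eqref{eq:test}, none of them has $\Phi(H_S)\ge v'$.
\end{proof}

\subsection{Direct Sum and Main Result}

Assume that $b\le\gamma d$, and let $B=\lfloor d/b\rfloor$. We build $A$ by placing $B$ blocks on disjoint sets of coordinates. For each of the fewer than $b$ leftover coordinates $j$, we add the row $\lceil\sqrt\alpha\rceil e_j^\top$. Since $BK+(d-Bb)\le k$, this uses at most $km\le n$ rows. We pad with zero rows. Every row has squared norm at most $4\alpha$.

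\begin{lemma}[Efficient designs contain many witnesses]\label{lem:many}
Suppose that all $B$ blocks are good and that $S$ has efficiency at least $\tau(\alpha)+\epsilon$. Then the part of $S$ in block $\beta$ is a witness for at least $\gamma B$ values of $\beta$.
\end{lemma}
\begin{proof}
The good sets and the leftover rows show that $\OPT\ge(1-11\delta)\alpha$. Hence
\begin{align}\label{eq:big}
\Phi(H_S)\ge(\tau(\alpha)+\epsilon-11\delta)\alpha>v(\alpha)+\epsilon/2 .
\end{align}
In particular, $S$ has at least $b$ rows in every block. Call a block ordinary if its part of $S$ has size at most $Lb$ and is not a witness. Let $\theta d$ be the number of coordinates outside the ordinary blocks.

Suppose that $\theta\le3\gamma$, and apply Eq.~\eqref{eq:gm}. The ordinary blocks receive on average at most $\alpha b/(1-\theta)$ rows. Since $\log v$ is concave and increasing, they contribute at most $v(\alpha/(1-\theta)+\gamma)^{1-\theta}$. The rest of $H_S$ has trace at most $4\alpha k$, so it contributes at most $(4\alpha^2/\theta)^\theta$. Thus $\Phi(H_S)\le\Gamma(\alpha,\theta,\gamma)$, which contradicts Eqs.~\eqref{eq:gamma} and~\eqref{eq:big}.

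So $\theta>3\gamma$. Blocks with more than $Lb$ selected rows cover at most $k/L\le\gamma d$ coordinates, and at most $\gamma d$ coordinates are left over. The blocks with witnesses therefore cover more than $\gamma d\ge\gamma Bb$ coordinates.
\end{proof}

\begin{theorem}[Main result]\label{thm:lower}
For every $\epsilon\in(0,1)$ there is a constant $C$ such that the following holds for each of the D-, A- and E-criteria. Let $C\log n\le d\le n/2$ and $k\ge d$. Every bounded-error quantum algorithm that finds a design of nonzero rows with efficiency at least $\tau(k/d)+\epsilon$ makes at least $n/C$ row queries. If $k\le n/C$, the restriction to nonzero rows is not needed.
\end{theorem}
\begin{proof}
Let $m_0=m_0(\epsilon)$ be a large constant. If $m<m_0$, then $d\ge n/(m_0\alpha_0)$, and Lemma~\ref{lem:search} suffices. This is the only use of the restriction to nonzero rows. So assume that $m\ge m_0$. For large $C$, we have $b\le\gamma d$.

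Let the algorithm make $T$ queries. Let $\mathcal G$ be the law of a planted block conditioned on being good. Draw all $B$ blocks independently from $\mathcal G$, so that $A$ has rank $d$, and draw $\beta\in[B]$ uniformly. By Lemma~\ref{lem:many}, the part of the output in block $\beta$ is a witness with probability at least $2\gamma/3$. The query weights of the $B$ blocks sum to at most $T$. So the expected query weight of block $\beta$ is at most $T/B$.

We now build a test for a single unknown block $z$.
\begin{enumerate}
\item Choose $\beta$ uniformly, put $z$ in block $\beta$, and draw the other blocks from $\mathcal G$. Queries to all other rows become fixed unitaries.
\item Simulate the algorithm by Lemma~\ref{lem:lv}, with $R=\lfloor36T/(\gamma^2B)\rfloor+1$ queries to $z$.
\item If the output has at most $Lb$ rows in block $\beta$, read them. Accept exactly when they form a witness.
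\end{enumerate}
For $z\sim\mathcal G$, Jensen's inequality bounds the expected simulation error by $2\sqrt{T/(BR)}\le\gamma/3$. So the test accepts with probability at least $\gamma/3$. By Lemma~\ref{lem:good}, it accepts a planted block with probability at least $\gamma/3-o(1)$. By Lemma~\ref{lem:null}, it accepts a null block with probability $o(1)$.

The test is a mixture of algorithms with at most $R+Lb$ queries. For large $m_0$, Theorem~\ref{thm:plant} and Lemma~\ref{lem:hide} force $R+Lb>cKm$. We also have $Lb+1\le cKm/2$. Therefore
\begin{align*}
T\ge\frac{c\gamma^2}{72}\,BKm\ge\frac{c\gamma^2}{288\,\alpha_0}\,n,
\end{align*}
where the last step uses $BK\ge Bb\ge d/2$ and $m\ge n/(2k)$.
\end{proof}

\section{Generalizations}\label{sec:gen}

\subsection{A- and E-Optimal Design}

\begin{theorem}[Upper bound for the other criteria]\label{thm:AE}
For all $k\ge d$ and $\epsilon\in(0,1)$, a design with A- or E-efficiency at least $\tau(k/d)-\epsilon$ can be found with high probability using $\wt O(\epsilon^{-3}d^2\sqrt n)$ queries.
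\end{theorem}
\begin{proof}
Lemma~\ref{lem:john} with accuracy $1/2$ gives explicit weights $p_0$. Put $H_0=H(p_0)$ and $\bar a_i=H_0^{-1/2}a_i$, so $\|\bar a_i\|^2\le2d$. Let $\Psi(X)=\Phi(H_0^{1/2}XH_0^{1/2})$, and let $\mathcal C$ be the convex hull of the nonzero matrices $\bar a_i\bar a_i^\top$. The set $\mathcal C$ contains $I$ and has Frobenius diameter at most $4d$. The value $\lambda^*:=\max_{\mathcal C}\Psi$ lies in $[\Psi(I),2d\Psi(I)]$, and $\OPT\le k\lambda^*$.

Try $O(\epsilon^{-1}\log(2d))$ geometrically spaced values $\lambda$. One of them lies in $[\lambda^*/(1+\epsilon),\lambda^*]$. For each value, minimize over $\mathcal C$ the squared Frobenius distance to the convex set $\{X\succeq0:\Psi(X)\ge\lambda\}$. This function is convex and $2$-smooth, so $N$ Frank--Wolfe steps leave error $O(d^2/N)$~\cite{Jag13}. Each step is one call to Lemma~\ref{lem:max}.

If $\lambda\le\lambda^*$, the minimum is zero, and $O(d^2/\epsilon^2)$ steps give an explicit $X\in\mathcal C$ at distance at most $\epsilon$. By monotonicity, $\Psi(X+\epsilon I)\ge\lambda$. For the right $\lambda$, the point $(X+\epsilon I)/(1+\epsilon)\in\mathcal C$ thus has value at least $\lambda^*/(1+\epsilon)^2$. Round the best point found using Lemma~\ref{lem:round}, and replace $\epsilon$ by $\epsilon/2$.
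\end{proof}

\subsection{Largest Simplex}

\begin{corollary}\label{cor:simplex}
Fix $\beta>1$ with $\beta\ne\sqrt e$, and let $C\log n\le d\le n/C$ for a large constant $C=C(\beta)$. Given $n$ points that affinely span $\R^d$, consider finding $d+1$ of them whose simplex has volume at least $\beta^{-d}$ times the maximum. This takes $\wt O(\sqrt{nd})$ quantum queries if $\beta>\sqrt e$, and $\Theta(n)$ quantum queries if $\beta<\sqrt e$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper}, applied to the rows $(a_i^\top,1)$ with $k=d+1$, gives the volume ratio $(1/e-\epsilon)^{(d+1)/2}$. If $\beta>\sqrt e$, this is at least $\beta^{-d}$ for small $\epsilon$ and large $d$.

Conversely, take the origin together with the $n-1$ rows of a design instance with $k=d$. By Laplace expansion, $d!$ times the volume of a simplex is at most the sum of the absolute determinants of its $d+1$ sets of $d$ vertices. So $d+1$ further queries turn the returned simplex into a design of efficiency at least $\beta^{-2}(d+1)^{-2/d}$. If $\beta<\sqrt e$ and $d$ is large, this exceeds $1/e$ by a constant. Theorem~\ref{thm:lower} applies.
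\end{proof}

\subsection{Low Dimension}

The standard greedy construction of a geometric coreset shows that there is no threshold when $d=o(\log n)$.

\begin{proposition}\label{prop:low}
For all $k\ge d$ and $\epsilon\in(0,1)$, D-efficiency $(1+\epsilon)^{-2}$ is achievable with high probability using $(5/\epsilon)^d\cdot\wt O(\sqrt n)$ queries.
\end{proposition}
\begin{proof}
Let $\mathcal K=\conv\{\pm a_i\}$. Find a basis $R$ of rows with $d$ calls to Lemma~\ref{lem:max}. Then repeatedly find a row $a$ of largest norm $\lambda$ with respect to the unit ball $\mathcal K_R=\conv(\pm R)$. Stop if $\lambda\le1+\epsilon$, and otherwise add $a$ to $R$. Since $\mathcal K\subseteq\lambda\mathcal K_R$, an added row has $\mathcal K$-distance at least $(\lambda-1)/\lambda\ge\epsilon/2$ from all earlier ones. By comparing volumes, at most $(1+4/\epsilon)^d$ rows are added.

At the end, all rows lie in $(1+\epsilon)\mathcal K_R$. The function $\det H_S$ is even and convex in each of the $k$ selected vectors separately. So the vectors of an optimal design can be replaced, one at a time, by vectors of $(1+\epsilon)R$ without decreasing it. The best design within $R$ therefore has efficiency at least $(1+\epsilon)^{-2}$.
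\end{proof}

\section{Conclusion}\label{sec:conc}

For $C\log n\le d\le n/2$, rounding the John ellipsoid gives the best constant D-efficiency that a quantum algorithm can guarantee with $o(n)$ row queries. The same holds for rounding the relaxations of A- and E-optimal design. Three questions remain. Our linear bound concerns finding a design, and estimating the optimal value may be cheaper. The dependence on $d$ in Theorem~\ref{thm:AE} is probably not optimal. Finally, the exact tradeoff between efficiency and queries for $d=\Theta(\log n)$ is open.

\end{document}
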